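# The stability threshold of Q-learning with linear function approximation on belief states

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine when the Linear-Q algorithm, which is Q-learning with the belief vector as features, has bounded iterates. Consider $A\ge2$ actions, discount factor $\gamma$, $\varepsilon$-greedy exploration and nonincreasing Robbins–Monro step-sizes. We show that the iterates are bounded with probability 1 in every finite, ergodic POMDP with a distinguishable state if and only if

$$\gamma^2\le 1-\varepsilon+\varepsilon/A .$$

Sufficiency extends to arbitrary bounded features in any MDP that meets an excitation condition. When the inequality fails, we construct a POMDP, with all but five states observed exactly, in which the iterates are unbounded with probability 1 from every initial condition and the projected Bellman equation has no solution.

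## 1 Introduction

Value-based reinforcement learning estimates the long-term worth of each action from sampled experience. When the estimates are stored in a table, Q-learning converges to the optimal values [18]. When they are linear combinations of features, it may diverge [2, 17]. The classical examples of divergence sample the actions without regard to the estimates, whereas in practice the agent mostly takes the action it believes to be best. Sutton and Barto [16, Section 11.2] remarked that they knew of neither an analysis nor an instance of divergence for $\varepsilon$-greedy exploration. Boundedness has since been proved for smoothed policies with a sufficiently small exploration rate [10, 14].

A partially observable problem comes with a natural set of features, namely the posterior probabilities of the hidden states. Q-learning with these features is the Linear-Q algorithm of Littman, Cassandra and Kaelbling [9]. Melo and Ribeiro [13] studied a related, sample-based update and applied it to ergodic problems with one exactly observable state. They also stated that their analysis could be adapted to prove the convergence of Linear-Q. This is plausible, since beliefs are nonnegative, sum to one and evolve linearly in the mean.

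In this paper, we settle the stability question in both settings. The decisive comparison is between $\gamma^2$ and the probability of taking the greedy action.

- If this probability is at least $\gamma^2$, and all actions and features are persistently explored, the iterates are bounded with probability 1 (w.p.1). The learning policy may be discontinuous and history-dependent.
- If an $\varepsilon$-greedy policy makes this probability smaller than $\gamma^2$, Linear-Q is unbounded w.p.1 on a problem that meets the conditions of [13].

The convergence claimed in [13] for Linear-Q therefore fails, already under uniform exploration, whenever $\gamma^2A>1$. We end by showing that the absence of a fixed point in our example requires a class of at least three confusable states.

## 2 The framework of Markov decision processes

Let $\mathcal X$ be a measurable state-space and $\mathcal A=\{1,\dots,A\}$ a set of actions, with $A\ge2$. At time $t$ the agent observes $x_t$ and chooses $a_t$. It then receives a reward $r_t$ and moves to $x_{t+1}$, with a joint law that depends on the past only through $(x_t,a_t)$. We assume $|r_t|\le R$ and fix a discount factor $0<\gamma<1$. The optimal Q-function is the fixed point of the operator

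$$(\mathbf HQ)(x,a)=\mathbb E\Big[r_t+\gamma\max_uQ(x_{t+1},u)\ \Big|\ x_t=x,\ a_t=a\Big].$$

Let $\mathcal F_t$ denote the history up to and including $x_t$. A *learning policy* is any rule for choosing the actions, and we write

$$\pi_t(a)=\mathbb P[a_t=a\mid\mathcal F_t].$$

The *uniform policy* has $\pi_t(a)=1/A$.

Throughout the paper, the step-sizes are deterministic and satisfy

$$\alpha_t\ge\alpha_{t+1}>0,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.\tag{2.1}$$

We write $|\cdot|$ for the Euclidean norm.

## 3 Stability of Q-learning with linear function approximation

This section establishes the positive half of our result, for arbitrary features.

### 3.1 The algorithm and the learning policy

Let $\xi:\mathcal X\times\mathcal A\to\mathbb R^d$ be a measurable feature map with $|\xi(x,a)|\le1$. For $\theta\in\mathbb R^d$, put

$$Q_\theta(x,a)=\xi^\top(x,a)\theta,\qquad V_\theta(x)=\max_aQ_\theta(x,a).$$

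We study the unmodified update

$$\theta_{t+1}=\theta_t+\alpha_t\,\xi(x_t,a_t)\big[r_t+\gamma V_{\theta_t}(x_{t+1})-Q_{\theta_t}(x_t,a_t)\big].\tag{3.1}$$

If state-action pairs are sampled from a distribution $w$, the equilibria of the mean update are the solutions of the *projected Bellman equation*

$$\int\xi\,(\mathbf HQ_\theta-Q_\theta)\,dw=0.\tag{3.2}$$

An action is *greedy* at time $t$ if it maximizes $Q_{\theta_t}(x_t,\cdot)$. We use two conditions on the learning policy, each required for all $t$:

$$\mathbb P[a_t\text{ is greedy}\mid\mathcal F_t]\ge p,\tag{3.3}$$

$$\pi_t(a)\ge q>0\quad\text{for all }a.\tag{3.4}$$

The *$\varepsilon$-greedy policy*, $0<\varepsilon\le1$, takes a uniformly random action with probability $\varepsilon$ and a greedy action otherwise. Ties may be broken in any way. It satisfies both conditions with $p=1-\varepsilon+\varepsilon/A$ and $q=\varepsilon/A$.

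Finally, the features are *excited* if there are $m\ge1$ and $c>0$ such that, under the uniform policy,

$$\sum_{i=0}^{m-1}\mathbb E\big[Q_\theta(x_i,a_i)^2\mid x_0=x\big]\ge c|\theta|^2\qquad\text{for all }x\text{ and }\theta.\tag{3.5}$$

### 3.2 The stability result

**Theorem 3.1.** *Consider the algorithm (3.1) with step-sizes (2.1), any $\theta_0\in\mathbb R^d$ and any learning policy satisfying (3.3).*

1. ***Boundedness:*** *Suppose that $p\ge\gamma^2$ and that (3.4) and (3.5) hold. There is a constant $K$, depending only on $\gamma,p,q,A,R,m$ and $c$, such that*
$$\limsup_{t\to\infty}|\theta_t|\le K\qquad\text{w.p.1}.$$

2. ***Size of the estimates:*** *Suppose that $p>\gamma^2$. Then, even without (3.4) and (3.5),*
$$\limsup_{T\to\infty}\left(\frac{\sum_{t<T}\alpha_t\,\mathbb E\big[Q_{\theta_t}(x_t,a_t)^2\big]}{\sum_{t<T}\alpha_t}\right)^{1/2}\le\frac{R}{1-\gamma/\sqrt p}.$$

**Proof** See Appendix A. □

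### 3.3 Discussion

We comment on the hypotheses of Theorem 3.1 and then compare it with earlier results.

#### 3.3.1 Stability conditions

Besides bounded rewards and features, the only *condition on the problem* is (3.5). It holds if the uniform policy gives a uniformly ergodic chain under whose invariant law the features are linearly independent. It also holds in every finite MDP that is irreducible under the uniform policy, once $\theta$ is restricted to the span of the feature vectors. This restriction is harmless, because the orthogonal component of $\theta$ never changes and affects no value.

The main *condition on the algorithm* is $p\ge\gamma^2$. Each update feeds the value of the next greedy action into the estimate, contributing $\gamma^2V^2$ to the growth of $|\theta|^2$. One step later that action is taken with probability at least $p$, and its own update removes at least $pV^2$ on average. The two terms cancel along the trajectory. The proof therefore needs neither a stationary distribution for the changing policy nor continuity of that policy in $\theta$.

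#### 3.3.2 Related work

For a fixed learning policy, Melo, Meyn and Ribeiro [12] and Chen et al. [4] prove convergence when the second moment of the sampled values dominates $\gamma^2$ times that of the maximal values. The comparison of second moments used here comes from those works. Their conditions hold if *every* action has probability above $\gamma^2$, which requires $\gamma^2A<1$. Kara [8] treats finite-memory features in partially observable problems under a fixed exploration policy.

The closest results on changing policies are those of Meyn [14] and of Liu, Xie and Zhang [10]. Meyn proves ultimate boundedness w.p.1, using the fact that a nearly greedy policy makes $|\theta|^2$ a Lyapunov function far from the origin. Liu et al. prove mean-square bounds with rates. Both works use a softmax policy whose temperature adapts to $|\theta|$, and both need a small exploration rate, of order $(1-\gamma)^2$ in [14].

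Theorem 3.1 covers the $\varepsilon$-greedy policy itself, for all

$$\varepsilon\le(1-\gamma^2)\frac{A}{A-1}.$$

Section 4 shows that this range cannot be enlarged. For $\gamma=0.99$ and four actions, the critical rate is about $0.027$.

Boundedness is weaker than convergence. Gordon [7] shows that a version of SARSA converges to a region. Gopalan and Thoppe [6] and Mehta and Meyn [11] describe ways in which Q-learning can behave poorly while remaining bounded. De Farias and Van Roy [5] show that approximate value iteration may have no fixed point when the features are chosen freely.

## 4 Partially observable Markov decision processes

In a partially observable problem the features of Linear-Q are dictated by Bayes' rule, so they cannot be chosen freely to produce a counterexample. We now show that the threshold of Theorem 3.1 is nevertheless exact.

### 4.1 Beliefs and the Linear-Q algorithm

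A finite POMDP has a finite set $\mathcal S$ of hidden states, transition matrices $\mathsf P_a$, rewards, and probabilities $\mathsf O(s,z)$ of making observation $z$ upon entering state $s$. The belief $b_0$ is the law of the initial state. After action $a$ and observation $z$, the belief is updated by

$$b_{t+1}(s')\ \propto\ \sum_sb_t(s)\mathsf P_a(s,s')\mathsf O(s',z).$$

We write $e_s$ for the belief concentrated on $s$.

Linear-Q [9] keeps a vector $\theta_a\in\mathbb R^{\mathcal S}$ for each action and applies (3.1) with

$$Q_\theta(b,a)=\sum_sb(s)\theta_a(s).$$

The reward $r_t$ may be either the realized reward or its mean under $b_t$.

As in [13], a state $s^*$ is *distinguishable* if some observation has probability 1 in $s^*$ and probability 0 in every other state. We call the POMDP *ergodic* if the hidden chain is irreducible and aperiodic under the uniform policy.

### 4.2 Divergence and the exact threshold

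**Theorem 4.1.** *Let $A\ge2$ and $0<q\le p<\gamma^2$. There is a finite, ergodic POMDP with $A$ actions, rewards in $\{0,1\}$ and all but five states distinguishable, for which the following hold.*

1. ***Divergence:*** *Suppose that the learning policy satisfies*
$$\pi_t(1)\le p\qquad\text{and}\qquad\pi_t(a)\ge q\ \text{ for all }a\tag{4.1}$$
*at all times. For every $\theta_0$, every initial belief and all step-sizes (2.1), the iterates of Linear-Q satisfy $\sup_t|\theta_t|=\infty$ w.p.1.*

2. ***No fixed point:*** *If $w$ is the invariant belief-action distribution of a stationary policy satisfying (4.1), then (3.2) has no solution.*

**Proof** See Appendix B. □

By the second assertion, the failure cannot be repaired by any change of step-sizes, matrix gain or target network whose limit would still solve (3.2) for such a policy.

The idea behind the example is as follows. Two hidden states $u_1,u_2$ lead to a guessing game, worth $F$ to an agent who knows the state and $F/2$ to one who does not. A linear function fitted at $e_{u_2}$ and at the midpoint assigns the value $0$ to $u_1$. At the belief $(1-\beta)e_{u_1}+\beta e_y$, it must then explain a value near $F$ by assigning a value of order $F/\beta$ to the unlikely state $y$.

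The agent can correct this error only at the end of a corridor of about $k$ steps, which it reaches with frequency at most of order $p^k$. The error survives if $\beta^2$ is of order $p^k$. The corridor then carries it back to the prize of the game, discounted by $\gamma^k$. One round multiplies $F$ by a factor of order $(\gamma/\sqrt p)^k$. Feedback through extrapolation is the mechanism of the example in [17]. Here the value of information produces the extrapolation, and the corridor makes the threshold exact.

**Corollary 4.2.** *Fix $\gamma$, $A\ge2$, $\varepsilon\in(0,1]$ and step-sizes (2.1). Under $\varepsilon$-greedy exploration, the following are equivalent.*

1. *$\gamma^2\le1-\varepsilon+\varepsilon/A$.*
2. *Linear-Q is bounded w.p.1 in every finite, ergodic POMDP with a distinguishable state.*
3. *The algorithm (3.1) is bounded w.p.1 for all features in every finite MDP that is irreducible under the uniform policy.*

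*If the actions are instead drawn from a fixed positive distribution $\pi$, the same holds with statement 1 replaced by $\gamma^2\le\min_a\pi(a)$.*

**Proof** Suppose that statement 1 holds. Statement 3 follows from Theorem 3.1 and Section 3.3.1.

For statement 2, let $s^*$ be distinguishable and let $\mathcal B$ be the set of beliefs reachable from $e_{s^*}$. The state $s^*$ is entered w.p.1, and from then on $b_t\in\mathcal B$. We restart at that time and restrict each $\theta_a$ to the span of $\mathcal B$. The pairs (hidden state, belief) form an MDP.

Choose a basis of the span from $\mathcal B$. Under the uniform policy, $s^*$ is reached within a fixed number of steps with probability bounded below, uniformly in the starting pair. From $s^*$, each basis element is reached, and each action taken there, with positive probability. This gives (3.5), and Theorem 3.1 applies.

If statement 1 fails, (4.1) holds with $p=1-\varepsilon+\varepsilon/A$ and $q=\varepsilon/A$. Theorem 4.1 then refutes statement 2. It also refutes statement 3, because the recurrent beliefs of the example form a finite irreducible MDP.

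For a fixed $\pi$, use $p=q=\min_a\pi(a)$ in both directions, and label a least likely action as action 1. □

### 4.3 Confusion between pairs of states

The five indistinguishable states in our example form one class of three and one class of two. A class of three is necessary for the second assertion of Theorem 4.1.

**Proposition 4.3.** *Suppose that $\mathcal S$ is partitioned into classes of at most two states, and that each observation is emitted by only one class. For every $\gamma<1$ and every distribution $w$ over post-observation beliefs and actions, equation (3.2) for Linear-Q has a solution with $\max_{s,a}|\theta_a(s)|\le R/(1-\gamma)$.*

**Proof** See Appendix C. □

## 5 Conclusions and future work

We have found the exact range of exploration rates for which $\varepsilon$-greedy Q-learning with step-sizes (2.1) is guaranteed to remain bounded. The range is the same for arbitrary features in finite irreducible MDPs and for belief features in finite ergodic POMDPs with a distinguishable state.

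The results have limits. Theorem 3.1 gives neither convergence nor a guarantee on the greedy policy. Theorem 4.1 gives $\limsup_t|\theta_t|=\infty$, and we do not prove that $|\theta_t|$ tends to infinity. The corridor in the example also grows longer as $p$ approaches $\gamma^2$, so the threshold for a fixed number of hidden states remains open.

It would be of interest to find the corresponding thresholds for eligibility traces and experience replay, and for step-sizes that differ between coordinates.

## A Proof of Theorem 3.1

We first derive an identity for a corrected version of $|\theta_t|^2$. We then bound its dissipative term from below and prove the two assertions in turn.

Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on the parameters listed in the theorem. "Large $t$" means that $\alpha_{t-1}$ is below such a constant.

### A.1 An energy identity

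Write

$$Q_t=Q_{\theta_t}(x_t,a_t),\quad V_t=V_{\theta_t}(x_t),\quad D_t=\gamma V_{t+1}-Q_t,\quad N_t=1+|\theta_t|.$$

Then $|Q_t|,|V_t|\le|\theta_t|$ and $|\theta_{t+1}-\theta_t|\le\alpha_t(R+2|\theta_t|)$. Since $V_\theta(x)$ is 1-Lipschitz in $\theta$, squaring (3.1) gives

$$|\theta_{t+1}|^2-|\theta_t|^2=2\alpha_tQ_t(r_t+D_t)+O(\alpha_t^2N_t^2).\tag{A.1}$$

Define

$$L_t=|\theta_t|^2-\gamma^2\alpha_{t-1}V_t^2,\qquad\eta_t=\alpha_t^2+\alpha_{t-1}-\alpha_t.$$

The sequence $\eta_t$ is summable, and $|\theta_t|^2/2\le L_t\le|\theta_t|^2$ for large $t$. Substituting $2Q_tD_t=\gamma^2V_{t+1}^2-Q_t^2-D_t^2$ in (A.1) gives

$$L_{t+1}-L_t=\alpha_t\big[2Q_tr_t-D_t^2-(Q_t^2-\gamma^2V_t^2)\big]+O(\eta_tN_t^2).\tag{A.2}$$

The variable $V_t$ is $\mathcal F_t$-measurable, and $Q_t=V_t$ when $a_t$ is greedy. Hence (3.3) implies

$$\mathbb E[Q_t^2\mid\mathcal F_t]\ge pV_t^2.\tag{A.3}$$

### A.2 A lower bound on the dissipation

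**Lemma A.1.** *Under (3.3)–(3.5) with $p>0$, there are constants $n\ge1$ and $c_1>0$ such that, for large $t$,*

$$\mathbb E\Big[\sum_{i<n}D_{t+i}^2\ \Big|\ \mathcal F_t\Big]\ge c_1(|\theta_t|^2-1).$$

**Proof** Put $c_0=(qA)^mc$. Choose $l\ge1$ with $8m\gamma^{2l}\le c_0/8$, and let $n=m+l$. For large $t$ and $i\le n$, we have $N_{t+i}\le2N_t$ and $|\theta_{t+i}-\theta_t|\le C\alpha_tN_t$.

By (3.4), each action has at least $qA$ times its probability under the uniform policy. Iterated conditioning shows that the conditional mean of a nonnegative function of $(x_{t+i},a_{t+i})$, $i<m$, is at least $(qA)^m$ times its mean under the uniform policy started at $x_t$. Apply (3.5) with $\theta=\theta_t$. For large $t$, this gives

$$\sum_{s=t}^{t+m-1}\mathbb E[Q_s^2\mid\mathcal F_t]\ge c_0|\theta_t|^2-C\alpha_tN_t^2\ge c_0|\theta_t|^2-\frac{c_0}8N_t^2.\tag{A.4}$$

Fix $s$ in this range. Given $\mathcal F_s$ and $a_s$, the actions $a_{s+1},\dots,a_{s+l-1}$ are all greedy with probability at least $p^l$. On that event,

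$$Q_s=\gamma^lV_{s+l}-\sum_{i<l}\gamma^iD_{s+i},$$

and therefore

$$\big(Q_s^2-8\gamma^{2l}N_t^2\big)^+\le2l\sum_{i<n}D_{t+i}^2.$$

Take conditional expectations, sum over $s$, and use (A.4) and $N_t^2\le2+2|\theta_t|^2$. We obtain

$$2lm\,\mathbb E\Big[\sum_{i<n}D_{t+i}^2\ \Big|\ \mathcal F_t\Big]\ge p^l\Big(c_0|\theta_t|^2-\frac{c_0}4N_t^2\Big)\ge\frac{p^lc_0}2(|\theta_t|^2-1).\qquad\square$$

### A.3 Boundedness of the iterates

We use the Robbins–Siegmund theorem [15] in the following form. Let $\Psi_j,v_j\ge0$ be adapted to a filtration $\mathcal G_j$, and let $u_j\ge0$ be summable constants. If

$$\mathbb E[\Psi_{j+1}\mid\mathcal G_j]\le(1+u_j)\Psi_j+u_j-v_j,$$

then w.p.1 $\Psi_j$ converges and $\sum_jv_j<\infty$.

Fix a large $t_0$, and let $t_j=t_0+jn$, $\mathcal G_j=\mathcal F_{t_j}$ and $Z_j=L_{t_j}$. The sequence

$$\kappa_j=\alpha_{t_j-1}^2+\alpha_{t_j-1}-\alpha_{t_{j+1}-1}$$

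is summable.

Sum (A.2) over one block. By (A.3) and $p\ge\gamma^2$, the terms $Q_t^2-\gamma^2V_t^2$ have nonnegative conditional mean and may be dropped. Replacing the step-sizes in the block by $\alpha_{t_j}$ costs $O(\kappa_jN_{t_j}^2)$. Lemma A.1 then gives

$$\begin{aligned}\mathbb E[Z_{j+1}-Z_j\mid\mathcal G_j]&\le\alpha_{t_j}\big[4nRN_{t_j}-c_1(|\theta_{t_j}|^2-1)\big]+C\kappa_jN_{t_j}^2\\&\le-\frac{c_1}2\alpha_{t_j}(Z_j-K_0)+C\kappa_j(1+Z_j)\end{aligned}$$

for a constant $K_0$. Equation (A.2) also gives $(Z_{j+1}-Z_j)^2\le C\kappa_j(1+Z_j)^2$.

Let $\Psi_j=((Z_j-K_0)^+)^2$. The inequality $((z+h)^+)^2\le(z^+)^2+2z^+h+h^2$ yields

$$\mathbb E[\Psi_{j+1}\mid\mathcal G_j]\le(1+C\kappa_j)\Psi_j+C\kappa_j-c_1\alpha_{t_j}\Psi_j.$$

Thus, w.p.1, $\Psi_j$ converges and $\sum_j\alpha_{t_j}\Psi_j<\infty$. By (2.1), $\sum_j\alpha_{t_j}=\infty$, so the limit is zero and $\limsup_jZ_j\le K_0$. Within a block, $N_t\le2N_{t_j}$. The first assertion follows with $K=2(1+\sqrt{2K_0})$.

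### A.4 Size of the estimates

Here we use only (A.1)–(A.3), and constants may also depend on $\theta_0$ and the step-sizes. Let $\rho=\gamma/\sqrt p<1$ and $s_T=\sum_{t<T}\alpha_t$.

By (A.3), the bracket in (A.2) has mean at most

$$\mathbb E\big[2R|Q_t|-(1-\rho^2)Q_t^2\big]\le\frac{R^2}{1-\rho^2}.$$

Since $\eta_t$ is summable, the discrete Gronwall inequality gives $\mathbb E[N_t^2]=O(1+s_t)$. Consequently, both $\sum_{1\le t\le T}\eta_t\mathbb E[N_t^2]$ and $\alpha_T\mathbb E[N_T^2]$ are $o(s_T)$. Shifting the index and using (A.3), we get

$$\sum_{t<T}\alpha_t\,p\,\mathbb E[V_{t+1}^2]\le\sum_{t<T}\alpha_t\mathbb E[Q_t^2]+o(s_T).$$

Now sum (A.1) and use $2\gamma Q_tV_{t+1}\le\rho(Q_t^2+pV_{t+1}^2)$:

$$0\le\mathbb E|\theta_T|^2\le2\sum_{t<T}\alpha_t\mathbb E\big[R|Q_t|-(1-\rho)Q_t^2\big]+o(s_T).$$

Let $J_T^2=s_T^{-1}\sum_{t<T}\alpha_t\mathbb E[Q_t^2]$. The Cauchy–Schwarz inequality gives $(1-\rho)J_T^2\le RJ_T+o(1)$, which proves the second assertion. □

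## B Proof of Theorem 4.1

We construct the POMDP and show that bounded iterates would produce a bounded solution of a differential equation on the whole real line. We then prove that no such solution exists.

### B.1 The POMDP

The construction has two parameters, $\sigma\in(0,1/2]$ and an integer $k\ge3$. We will choose $\sigma$ small and then $k$ large. Put

$$\beta=\sqrt{p^k/q},$$

and take $k$ large enough that $\beta\le1/2$.

The hidden states are a hub $h$, two classes $\{u_1,u_2,y\}$ and $\{v_1,v_2\}$, and a corridor $\ell_1,\dots,\ell_{k+1}$. Define

$$b^1=(1-\beta)e_{u_1}+\beta e_y,\qquad b^2=e_{u_2},\qquad b^3=\tfrac12(e_{u_1}+e_{u_2}).$$

Let $\omega_1=\sigma$, $\omega_2=\omega_3=(1-\sigma)/2$ and $\bar b=\sum_i\omega_ib^i$. The transitions are as follows.

| State | Action | Next state |
|---|---|---|
| $h$ | any | $h$ with probability $1-\sigma$, otherwise drawn from $\bar b$ |
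| $u_i$ | any | $v_i$ |
| $y$ | any | $h$ |
| $v_i$ | $i$ | $\ell_1$ with probability $\sigma$, otherwise $h$ |
| $v_i$ | not $i$ | $h$ |
| $\ell_j$, $j\le k$ | $1$ | $\ell_{j+1}$ |
| $\ell_{k+1}$ | $1$ | $y$ |
| $\ell_j$, $j\le k+1$ | not $1$ | $h$ |

Action 1 in $\ell_{k+1}$ earns reward 1. All other rewards are 0.

The hub and each corridor state emit an observation of their own. The states $v_1$ and $v_2$ emit one common observation. A state $s\in\{u_1,u_2,y\}$ emits $z_i$ with probability $\omega_ib^i(s)/\bar b(s)$, for $i=1,2,3$. This is the usual splitting of a prior [1]: from the prior $\bar b$, the observation $z_i$ has probability $\omega_i$ and gives the posterior $b^i$. The POMDP is ergodic, and all but five states are distinguishable.

Every cycle of hidden states passes through $h$. After a bounded number of steps, the belief therefore lies in the finite set $\mathcal B$ consisting of

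$$e_h,\quad b^1,b^2,b^3,\quad\hat b^1=e_{v_1},\ \ \hat b^2=e_{v_2},\ \ \hat b^3=\tfrac12(e_{v_1}+e_{v_2}),\quad e_{\ell_1},\dots,e_{\ell_{k+1}},\quad e_y.$$

The transitions $\hat{\mathsf P}_a$ between these beliefs are:

- From $e_h$, the belief moves to $b^i$ with probability $\sigma\omega_i$, and otherwise stays.
- From $b^1$, it moves to $\hat b^1$ with probability $1-\beta$, and otherwise to $e_h$.
- From $b^2$ and $b^3$, it moves to $\hat b^2$ and $\hat b^3$, respectively.
- From $\hat b^i$ under action $a$, it moves to $e_{\ell_1}$ with probability $\sigma\hat b^i(v_a)$, and otherwise to $e_h$. Here $\hat b^i(v_a)=0$ for $a\ge3$.
- From $e_{\ell_j}$ and $e_y$, it follows the deterministic transitions of the table.

### B.2 The limiting equation

For a nonnegative function $w$ on $\mathcal B\times\mathcal A$, write $w(b)=\sum_aw(b,a)$. We call $w$ an *admissible flow* if, for all $b,b'$ and $a$,

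$$w(b')=\sum_{b,a}w(b,a)\hat{\mathsf P}_a(b,b'),\qquad w(b,a)\ge q\,w(b),\qquad w(b,1)\le p\,w(b).\tag{B.1}$$

The next lemma is a finite version of the occupation-measure argument of [3].

**Lemma B.1.** *Suppose that (4.1) holds and that the iterates are bounded with positive probability. Then there are a bounded Lipschitz function $\theta(t)$, $t\in\mathbb R$, and a measurable family of admissible flows $w_t$ with $w_t(e_h)=1/\sigma$, such that for almost every $t$*

$$\dot\theta=\sum_{b,a}w_t(b,a)\,\xi(b,a)\,(\mathbf HQ_\theta-Q_\theta)(b,a).\tag{B.2}$$

**Proof** Discard the first steps, so that $b_n\in\mathcal B$. Let $I_n(b,a)$ be the indicator of $(b_n,a_n)=(b,a)$, and let $\delta_n$ be the bracket in (3.1). Consider the martingales with increments

$$\alpha_n\xi(b_n,a_n)\big[\delta_n-(\mathbf HQ_{\theta_n}-Q_{\theta_n})(b_n,a_n)\big],$$

$$\alpha_n\big[I_n(b,a)-\mathbb I\{b_n=b\}\pi_n(a)\big],\qquad\alpha_n\big[\mathbb I\{b_{n+1}=b'\}-\hat{\mathsf P}_{a_n}(b_n,b')\big].$$

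Their predictable quadratic variations are finite when the iterates are bounded. They therefore converge at almost every outcome of that event. Fix one such outcome.

Let $s_n=\sum_{i<n}\alpha_i$. Interpolate $\theta_n$ linearly between the times $s_n$, and extend $I_n$ as a constant on $[s_n,s_{n+1})$. The first function is bounded and Lipschitz, and the second is bounded. Along a sequence of time shifts tending to infinity, the first converges locally uniformly to some $\theta(\cdot)$, and the second converges weakly in $L^2_{\rm loc}(\mathbb R)$ to a family of probability vectors $w_t$.

The martingale increments over any shifted bounded interval tend to zero. Since $\mathbf HQ_\theta-Q_\theta$ is continuous in $\theta$, the integral form of (B.2) passes to the limit. So do the two inequalities in (B.1). Summation by parts gives

$$\Big|\sum_{n=i}^j\alpha_n\big(\mathbb I\{b_{n+1}=b'\}-\mathbb I\{b_n=b'\}\big)\Big|\le2\alpha_i\to0,$$

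which yields the equality in (B.1). These relations hold after integration over every interval, hence almost everywhere.

An excursion from $e_h$ visits each other belief at most once. Thus (B.1) gives $w_t(b)\le\sigma w_t(e_h)$ for $b\ne e_h$, and $w_t(e_h)$ is bounded away from zero. A bi-Lipschitz change of time now normalizes $w_t(e_h)$ to $1/\sigma$. □

A solution of (3.2) under a stationary policy satisfying (4.1) is a constant solution of (B.2), after the same normalization. Both assertions of the theorem therefore follow once we rule out the pair $(\theta,w)$ of Lemma B.1. From now on, suppose that it exists.

We omit the argument $t$ and write $\lambda_j=w(e_{\ell_j},1)$. By (B.1),

$$w(b^1)=\sigma,\qquad w(\hat b^1)\le\sigma,\qquad w(b^i)=w(\hat b^i)=\frac{1-\sigma}2\ge\frac14\quad(i=2,3),\tag{B.3}$$

$$w(e_{\ell_1})\le\sigma,\qquad q\lambda_j\le\lambda_{j+1}\le p\lambda_j,\qquad w(e_y)\le\lambda_k\le\sigma p^k.\tag{B.4}$$

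Moreover, every $w(b,a)$ lies between two positive constants, which may depend on $\sigma$ and $k$.

### B.3 Three lemmas

Write $\|f\|$ for the essential supremum of $|f|$ over $\mathbb R$. We say that $z$ *relaxes to* the target $f$ *at rate* $\rho$ if $\dot z=\rho(f-z)$, where $\rho(t)$ lies between two positive constants.

**Lemma B.2.** *Let $z$ be bounded and Lipschitz on $\mathbb R$.*

1. *If $z$ relaxes to $f$, then $\inf f\le z\le\sup f$.*
2. *If $z$ is vector-valued and $\dot z=-\Sigma(t)z+g$ with $\Sigma(t)\succeq sI$ and $s>0$, then $\|z\|\le\|g\|/s$.*
3. *Suppose that on $[t_0,t_1]$, $z$ relaxes at rate at least $q$ to a target that is at least $a>0$. If $z(t_0)\ge-qa/4$, then $z\ge qa/4$ on $[t_0+1,t_1]$.*

**Proof** For statement 1, variation of constants from $-\infty$ expresses $z(t)$ as an average of earlier values of $f$. For statement 2, integrate $\frac d{dt}|z|\le-s|z|+\|g\|$ from $-\infty$. In statement 3, for $t\ge t_0+1$ we have

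$$z(t)\ge a-(a+qa/4)e^{-q}\ge qa/4,$$

because $1-e^{-q}\ge q/2$. □

Write $V(b)=V_\theta(b)$, $V_j=V(e_{\ell_j})$ and $Q_j=\theta_1(\ell_j)$. Define

$$W=\|V(e_h)\|,\qquad M=\|V_k\|,\qquad U=\gamma^{k-2}M,\qquad\Lambda=\sigma U.$$

For $a\ne1$, the coordinate $\theta_a(\ell_j)$ relaxes to $\gamma V(e_h)$. For $j\le k$, $Q_j$ relaxes to $\gamma V_{j+1}$ at rate $\lambda_j$. Lemma B.2(1) gives

$$|\theta_a(\ell_j)|\le W\ \ (a\ne1),\qquad V_j\ge-W\ \ (j\le k+1),\qquad Q_j\ge-W\ \ (j\le k).\tag{B.5}$$

It also gives $\|V_j\|\le\max(\gamma\|V_{j+1}\|,W)$ for $j\le k$. Hence

$$\|V_1\|,\ \|V_2\|\le U+W.\tag{B.6}$$

The second lemma shows that the two ambiguous classes act as an amplifier from $V_1$ to $\theta_a(y)$.

**Lemma B.3.** *There are $C_0,\sigma_0>0$, depending only on $\gamma$ and $q$, such that the following holds for $\sigma\le\sigma_0$. We have $W\le C_0\sigma\Lambda$. For each action $a$, the function $Y_a=\beta\theta_a(y)$ relaxes at rate at least $\lambda_k$ to a target $f_a$ with*

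$$\big|f_a-\chi_a\gamma^2\sigma V_1\big|\le C_0\sigma\Lambda,\qquad\text{where }\tfrac14\le\chi_a(t)\le1.$$

**Proof** All constants in this proof depend only on $\gamma$ and $q$. Put $\zeta=\sigma\Lambda+W$ and $G=\gamma\sigma V_1$.

Each $\theta_a(\ell_1)$ relaxes at rate at most $\sigma$ to a target of modulus at most $U+W$. Therefore $V_1$ is Lipschitz with constant $2\sigma(U+W)$. Together with (B.5) and (B.6), this gives

$$-W\le G\le\Lambda+W,\qquad\|\dot G\|\le2\zeta.\tag{B.7}$$

The sum of the outer products of $(0,1)$ and $(\frac12,\frac12)$ has least eigenvalue at least $1/6$. By (B.1) and (B.3), for every action $a$ both matrices

$$\sum_{i=2,3}w(\hat b^i,a)\,\hat b^i\hat b^{i\top}\qquad\text{and}\qquad\sum_{i=2,3}w(b^i,a)\,b^ib^{i\top}\tag{B.8}$$

dominate $(q/24)I$, on the coordinates $(v_1,v_2)$ and $(u_1,u_2)$ respectively.

*The class $\{v_1,v_2\}$.* We have $(\mathbf HQ_\theta)(\hat b^i,a)=G\,\hat b^i(v_a)+O(W)$. Fix $a$, and let $\varphi\in\mathbb R^2$ have coordinates $\varphi_j=\theta_a(v_j)-G\,\mathbb I\{a=j\}$. By (B.2) and (B.7),

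$$\dot\varphi=-\sum_{i=1}^3w(\hat b^i,a)\,\hat b^i\hat b^{i\top}\varphi+O(\zeta).$$

Lemma B.2(2) gives $\|\varphi\|=O(\zeta)$. Maximizing over the actions and using $G\ge-W$, we find

$$V(\hat b^1)=G+O(\zeta),\qquad V(\hat b^2)=G+O(\zeta),\qquad V(\hat b^3)=G/2+O(\zeta).$$

*The class $\{u_1,u_2,y\}$.* Let $F=\gamma G$. For every action, the values of $\mathbf HQ_\theta$ at $b^1,b^2,b^3$ are $(1-\beta)F$, $F$ and $F/2$, each up to $O(\zeta)$.

Fix $a$ and let $\psi=(\theta_a(u_1),\ \theta_a(u_2)-F)$. For $i=2,3$, the residual $\mathbf HQ_\theta-Q_\theta$ at $(b^i,a)$ is $-b^{i\top}\psi+O(\zeta)$. At $(b^1,a)$ it is

$$\delta=(1-\beta)(F-\psi_1)-Y_a+O(\zeta).$$

Since $w(b^1,a)\le\sigma$, Lemma B.2(2) and (B.7)–(B.8) give

$$\|\psi\|\le C\zeta+C\sigma(\|\psi\|+\|Y_a\|).\tag{B.9}$$

The coordinate $y$ is updated only at $b^1$ and $e_y$, so

$$\dot Y_a=\beta^2w(b^1,a)\,\delta+w(e_y,a)\big(\beta\gamma V(e_h)-Y_a\big).$$

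By (B.3), (B.4) and the choice of $\beta$,

$$w(e_y,a)\le\lambda_k\le\sigma p^k=\beta^2\sigma q\le\beta^2w(b^1,a).$$

Thus $Y_a$ relaxes at rate at least $\lambda_k$, and the term from $b^1$ carries at least half of the rate. As $1-\beta\ge1/2$, the target has the form

$$f_a=\chi_aF+O(\zeta+\|\psi\|),\qquad\tfrac14\le\chi_a\le1.\tag{B.10}$$

It follows that $\|Y_a\|\le\Lambda+C(\zeta+\|\psi\|)$. Substituting in (B.9) and using $\sigma\Lambda\le\zeta$, we get $\|\psi\|\le C\zeta+C\sigma\|\psi\|$. For small $\sigma$, this gives $\|\psi\|\le C\zeta$. Consequently $\|V(b^i)\|\le C(\Lambda+W)$ for $i=1,2,3$.

*The hub.* Each $\theta_a(h)$ relaxes to $\gamma(1-\sigma)V(e_h)+\gamma\sigma\sum_i\omega_iV(b^i)$. Hence

$$W\le\gamma W+C\sigma(\Lambda+W).$$

For small $\sigma$, this gives $W\le C\sigma\Lambda$, and therefore $\zeta\le C\sigma\Lambda$. Equation (B.10) completes the proof. □

We now fix $\sigma$. Let

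$$\Pi=\prod_{i\ge1}(1-p^i)>0,\qquad T=3+\log(4/\Pi),\qquad c_*=\gamma^3e^{-T}/64,$$

and choose $\sigma\le\min(\sigma_0,1/2)$ such that

$$2C_0\sigma\le\gamma(q/4)^2c_*.\tag{B.11}$$

None of these quantities depends on $k$.

We note that $M>0$. Otherwise $\Lambda=W=0$ and $V_1=0$, so Lemmas B.2(1) and B.3 give $\theta_a(y)=0$ for all $a$. Since $Q_{k+1}$ relaxes to $1+\gamma V(e_y)$, we would have $Q_{k+1}=1$ and then $Q_k=\gamma$, contradicting $M=0$.

Put $\mu=e^{-T}M/4$. By Lemma B.3 and (B.11),

$$W\le C_0\sigma^2\gamma^{k-2}M\le\gamma^{k-1}\mu<M/2.\tag{B.12}$$

By (B.5) and the definition of $M$, there is therefore a time at which $Q_k\ge M/2$. We change time once more, to the variable $\tau$ with $d\tau=\lambda_k\,dt$, and place $\tau=0$ at that time. The last lemma shows that the large value of $Q_k$ travels back along the corridor and loses only a constant factor beyond the discount.

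**Lemma B.4.** *For $\tau\in[0,T]$ we have $Q_k\ge\mu$. For $\tau\in[T-3,T]$ we have $V_1\ge\gamma e^{-T}U/8$.*

**Proof** Derivatives are now taken with respect to $\tau$. By (B.5), $\dot Q_k\ge-W-Q_k$. On $[0,T]$, this gives

$$Q_k\ge e^{-T}M/2-W\ge\mu.$$

For $j\le k$, define

$$g_j=\mu-\gamma^{j-k}Q_j,\qquad B_j=2\mu\Big/\prod_{i=1}^{k-j}(1-p^i).$$

We claim that $g_j\le B_je^{-\tau}$ on $[0,T]$. This holds for $j=k$, since $g_k\le0$.

Suppose that it holds for $j+1$. By (B.4), the rate $\rho_j=\lambda_j/\lambda_k$ is at least $p^{-(k-j)}$. Since $V_{j+1}\ge Q_{j+1}$, we have $\dot g_j\le\rho_j(g_{j+1}-g_j)$. Also, $B_j-B_{j+1}=p^{k-j}B_j$. The function $z=g_j-B_je^{-\tau}$ therefore satisfies

$$\dot z\le-\rho_jz+B_je^{-\tau}\big(1-\rho_jp^{k-j}\big)\le-\rho_jz.$$

By (B.5) and (B.12), $g_j(0)\le\mu+\gamma^{1-k}W\le2\mu\le B_j$. Thus $z(0)\le0$, and $z\le0$ on $[0,T]$. This proves the claim.

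For $\tau\in[T-3,T]$, we obtain $g_1\le(2\mu/\Pi)(\Pi/4)=\mu/2$. Hence

$$V_1\ge Q_1\ge\gamma^{k-1}\mu/2=\gamma e^{-T}U/8.\qquad\square$$

### B.4 Closing the loop

Since $V_1\ge-W$, Lemma B.3 gives $f_1\ge-2C_0\sigma\Lambda$ at all times. The target of $Q_{k+1}$ is $1+\gamma V(e_y)\ge\gamma Y_1/\beta$. By Lemma B.2(1), at all times,

$$Y_1\ge-2C_0\sigma\Lambda,\qquad Q_{k+1}\ge-2C_0\sigma\Lambda/\beta.\tag{B.13}$$

In the time $\tau$, each of $Y_1$, $Q_{k+1}$ and $Q_k$ relaxes at rate at least $q$. We apply Lemma B.2(3) to them in turn. Its condition on the initial value follows from (B.11) and (B.13) in the first two cases, and from $Q_k\ge\mu$ in the third.

1. On $[T-3,T]$, Lemmas B.3 and B.4 give $f_1\ge2c_*\Lambda-C_0\sigma\Lambda\ge c_*\Lambda$. Hence $Y_1\ge(q/4)c_*\Lambda$ on $[T-2,T]$.
2. On $[T-2,T]$, the target of $Q_{k+1}$ is at least $\gamma(q/4)c_*\Lambda/\beta$. Hence $Q_{k+1}\ge\gamma(q/4)^2c_*\Lambda/\beta$ on $[T-1,T]$.
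3. On $[T-1,T]$, the target of $Q_k$ is at least $\gamma^2(q/4)^2c_*\Lambda/\beta$.

The third application yields

$$Q_k(T)\ge\gamma^2\Big(\frac q4\Big)^3\frac{c_*\Lambda}\beta=\Big(\frac q4\Big)^3c_*\,\sigma\sqrt q\,\Big(\frac\gamma{\sqrt p}\Big)^kM.$$

Since $\gamma>\sqrt p$, we can choose $k$, depending only on $\gamma,p$ and $q$, so that the right-hand side exceeds $M$. This contradicts $Q_k\le V_k\le M$ and proves Theorem 4.1. □

## C Proof of Proposition 4.3

Let $B=R/(1-\gamma)$, and suppose that all coordinates of $\theta$ lie in $[-B,B]$. Equation (3.2) says that $Q_\theta$ is a least-squares fit of $\mathbf HQ_\theta$ under $w$. Every post-observation belief is supported on one class, so the fit separates over classes and actions. We show that it can be chosen continuously in $\theta$, with all coordinates in $[-B,B]$. Brouwer's theorem then gives the result.

Fix an action $a$ and a class. If $w$ gives this pair no mass, take the fit to be zero. If it charges a single belief, take the constant equal to $\mathbf HQ_\theta$ at that belief. This constant has modulus at most $R+\gamma B=B$.

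Otherwise the class has two states. Parametrize its beliefs by $x\in[0,1]$, and let $f(x)$ be the value of $\mathbf HQ_\theta$ under action $a$. Each way of assigning a next action to each observation gives an affine function of $x$ with values in $[-B,B]$. The function $f$ is the maximum of these pieces, so it is convex and continuous. Its affine least-squares fit $g$ is unique and continuous in $\theta$.

We claim that $f=g$ at two points $x_1<x_2$. This is clear if $f=g$ almost everywhere under $w$. If not, the residual $f-g$ has mean zero, so the interval $\{f<g\}$ has positive mass and is not all of $[0,1]$.

If this interval contained $0$, it would equal $[0,x_0)$ for some $x_0$. The product $(f-g)(x-x_0)$ would then be nonnegative with positive integral. This contradicts the orthogonality of the residual to affine functions. The interval cannot contain $1$ either, for the same reason. Its endpoints are therefore the required $x_1$ and $x_2$.

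By convexity, $g\le f\le B$ at $0$ and $1$. Now take an affine piece of $f$ that is active at $x_2$. It equals $g$ at $x_2$ and is at most $g$ at $x_1$, so it is at most $g$ at $0$. Hence $g(0)\ge-B$. A piece active at $x_1$ gives $g(1)\ge-B$ in the same way. The two fitted coordinates $g(0)$ and $g(1)$ thus lie in $[-B,B]$. □
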